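# The Exact Worst-Case Efficiency of MAXSER for Large Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limiting Sharpe ratio of the plug-in Markowitz portfolio has a well-known formula. We derive the corresponding formula for MAXSER, the sparse regression portfolio of Ao, Li and Zheng. Returns are i.i.d. normal, $N/T\to\rho\in(0,1)$, asset variances are bounded, and the gross exposure of the optimal portfolio may be of order $\sqrt T$. For each fixed penalty level at which a positive efficiency can be guaranteed, we find the exact limiting worst case over all correlation structures. Uncorrelated assets attain it, and no fixed, even, separable convex penalty has a better worst case than the best $\ell_1$ penalty. We also find the exact worst case when the penalty is relaxed until the hold-out risk first meets its target. This rule is efficient throughout the class if and only if the exposure is $o(\sqrt T)$ and the maximum Sharpe ratio per period is at most one. The proofs rest on a sharp finite-sample LASSO inequality, valid under Gaussian noise for every design with bounded column norms and every penalty level.

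**Keywords:** Markowitz optimization; Large portfolios; LASSO; Worst-case design; Cross-validation

## 1 INTRODUCTION

### 1.1 How Efficient Is a Regularized Portfolio?

An investor has $T$ observations on $N$ assets whose maximum Sharpe ratio is $\sqrt\theta$. The *efficiency* of a portfolio is its true Sharpe ratio divided by $\sqrt\theta$. If returns are normal and $N/T\to\rho\in(0,1)$, the efficiency of the plug-in portfolio converges to

$$\sqrt{\frac{(1-\rho)\theta}{\theta+\rho}},\tag{1.1}$$

whatever the covariance matrix. See equation (1.1) of Ao, Li and Zheng (2017), henceforth ALZ, which builds on El Karoui (2010, 2013).

ALZ's remedy, MAXSER, regresses a suitable constant on returns under an $\ell_1$ constraint. They prove that it is asymptotically efficient and meets the risk target when the constraint is a fixed upper bound on the exposure of the optimal portfolio.

Two questions remain. First, MAXSER attains efficiencies of about 63% and 80% in their normal simulations. A consistency theorem cannot describe losses of that size, so one wants an analogue of (1.1). Second, the exposure bound is unknown in practice. ALZ select it by matching validated risk to the target, a step their theorems do not cover.

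### 1.2 Challenges for Arbitrary Correlations

Formula (1.1) is free of the covariance matrix because the plug-in portfolio is equivariant under linear recombination of the assets. An $\ell_1$ constraint destroys this property. The performance of MAXSER depends on all the correlations, and the covariance matrix may have both very large and very small eigenvalues.

Moreover, when losses do not vanish, the useful penalty levels lie far below the largest noise correlation. A positive fraction of the useless assets can then enter the portfolio. The usual argument, in which the penalty dominates the noise, is unavailable.

### 1.3 Existing Results

Prediction bounds for arbitrary designs are given by Massart and Meynet (2010), Chatterjee (2013) and Bellec (2019). Zhou et al. (2021) give bounds with sharp leading constants for Gaussian designs. These results do not identify the worst case at a fixed penalty level when $N$ is proportional to $T$.

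Exact asymptotics are available for independent regressors (Bayati and Montanari (2012)), including the worst case over $\ell_p$ balls (Donoho et al. (2011)). For correlated regressors or general convex constraints, Celentano et al. (2023) and Han (2023) obtain fixed-point equations that still involve the whole design geometry. Our Lemma 2 is of this type. The new step is to solve for the worst case of such equations.

In finance, Da et al. (2024) derive optimal feasible Sharpe ratios when alphas must be learned in a linear factor model. Uematsu and Tanaka (2026) study a screening alternative to MAXSER.

### 1.4 Our Contributions

Our portfolio results assume i.i.d. normal returns, bounded asset variances and $N/T\to\rho\in(0,1)$. They concern MAXSER without factor investing.

(i) We prove a sharp LASSO inequality for arbitrary correlations and all penalty levels (Proposition 1).

(ii) We find the exact worst-case efficiency of MAXSER at a fixed penalty level, whenever it is positive (Theorem 1). It is that of a plug-in portfolio with fewer assets in a market with a lower Sharpe ratio. Both reductions are explicit.

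(iii) We show that the $\ell_1$ penalty has the best worst case among all fixed, even, separable convex penalties (Theorem 2).

(iv) We find the exact worst case of tuning by hold-out risk (Theorem 3). For ALZ's tenfold procedure, with $\rho<0.9$ and exposure $o(\sqrt T)$, we prove efficiency and risk control when $\theta\le1$. When $\theta>1$ and ties are resolved toward smaller exposure, its efficiency can come arbitrarily close to $1/\theta$ (Theorem 4).

We do not determine the minimax efficiency over all portfolio rules.

## 2 The Efficiency of MAXSER

### 2.1 The Setting

Let $R$ be the $T\times N$ matrix of excess returns. We write $|\cdot|$ for the Euclidean norm and set the risk target to one. With $\theta=\mu'\Sigma^{-1}\mu$, the optimal portfolio is $w^*=\Sigma^{-1}\mu/\sqrt\theta$, and

$$\operatorname{Eff}(w)=\frac{\mu'w}{\sqrt{\theta\,w'\Sigma w}},\qquad \operatorname{Eff}(0)=0.$$

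**Assumption:**

- **A1** The rows of $R$ are i.i.d. copies of $r\sim N(\mu,\Sigma)$, where $\Sigma$ is positive definite and $\theta>0$ is fixed.
- **A2** $\Sigma_{jj}\le1$ for every $j$.
- **A3** $N/T\to\rho\in(0,1)$.
- **A4** $\limsup\|w^*\|_1/\sqrt T\le\ell$, where $0\le\ell<\infty$.

Let $\mathcal M(\theta,\rho,\ell)$ be the class of sequences of markets satisfying A1–A4. The *worst-case efficiency* $W(\widehat w)$ of a rule is the supremum of the numbers $a$ such that $P(\operatorname{Eff}(\widehat w)\ge a)\to1$ along every sequence in this class.

**Remark 1.** *Any fixed variance bound reduces to A2 by a change of units. ALZ assume that $\|w^*\|_1$ is bounded, which is a special case of $\ell=0$.*

MAXSER uses a response $\widehat r_c$ that converges in probability to $r_c=(1+\theta)/\sqrt\theta$ (ALZ, Proposition 2). As its $\ell_1$ constraint varies, it traces the path

$$\widehat w_\tau=\widehat r_c\,\widehat b_\tau,\qquad \widehat b_\tau=\arg\min_b\ \frac{|\mathbf 1-Rb|}{\sqrt T}+\frac{\tau}{\sqrt T}\|b\|_1,\qquad\tau\ge0.\tag{2.1}$$

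This is the square-root parametrization of Belloni et al. (2011). Since $N<T$, the residual almost surely never vanishes, and the first-order conditions show that the two paths coincide. The solution is unique and continuous in $\tau$, and its $\ell_1$ norm is nonincreasing in $\tau$.

### 2.2 A LASSO Inequality for Arbitrary Designs

For a standard normal variable $Z$, define

$$H(\tau)=E(|Z|-\tau)_+^2.$$

This function is convex and decreases strictly from $H(0)=1$ to $H(\infty)=0$.

**Proposition 1.** *Let $A$ be any $n\times N$ matrix whose columns have norm at most one. Let $y=x+g$, where $x\in\mathbb R^n$ and $g\sim N(0,I)$. For $\tau\ge0$, let $\widehat\beta$ minimize $\frac12|y-A\beta|^2+\tau\|\beta\|_1$, and put $\widehat x=A\widehat\beta$. Then*

$$E\,\widehat x'(\widehat x-x)\le NH(\tau).\tag{2.2}$$

*If $x=A\beta$ with $\|\beta\|_1\le B$, then*

$$E|\widehat x-x|^2\le NH(\tau)+\tau B.\tag{2.3}$$

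*For $B\ge\tau>0$, some diagonal design and some such $\beta$ give a risk of at least $(N-1)H(\tau)+\tau B-\sqrt{\tau B}$.*

Equality holds in (2.2) for orthonormal columns and $x=0$. The proposition therefore resembles the inequality of Šidák (1967), with a mean squared quantity in place of a coverage probability.

### 2.3 Main Result I: The Worst-Case Efficiency

Put $d=\rho H(\tau)$. If $\tau^2\ell^2<\theta(1-d)$, let $\eta=\eta(\tau)$ be the unique solution in $(0,\theta]$ of

$$\theta-\eta=\tau\ell\sqrt{\frac{\theta(1+\eta)}{1-d}}.\tag{2.4}$$

Otherwise put $\eta=0$. Define

$$e(\tau)=\sqrt{\frac{(1-d)\,\eta^2}{\theta\,(\eta+d)}},\qquad e^*=\sup_{\tau\ge0}e(\tau).\tag{2.5}$$

**Theorem 1.** *Assume A1–A4 and fix $\tau\ge0$. If $\eta(\tau)>0$, then*

$$W(\widehat w_\tau)=e(\tau),$$

*and $\operatorname{Eff}(\widehat w_\tau)\xrightarrow{P}e(\tau)$ along some sequence in $\mathcal M(\theta,\rho,\ell)$ with diagonal covariance matrices. If $\eta(\tau)=0$, then $W(\widehat w_\tau)\le0$.*

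At $\tau=0$ this is (1.1). In general, MAXSER earns at worst the Sharpe ratio of a plug-in portfolio on $NH(\tau)$ assets whose squared maximum Sharpe ratio is $\eta$.

**Remark 2.** *The least favorable market contains one ordinary profitable asset, one profitable asset of very low volatility, and independent noise assets. Ill-conditioned designs have been used for LASSO lower bounds before; see Zhang et al. (2017) and Pathak and Ma (2024). Here the construction matches the general bound exactly.*

### 2.4 Main Result II: Optimality of the $\ell_1$ Penalty

Let $\varphi:\mathbb R\to[0,\infty)$ be a fixed even convex function with $\varphi(0)=0$, and define

$$\widehat b^{\varphi}=\arg\min_b\ \frac{|\mathbf 1-Rb|}{\sqrt T}+\frac1T\sum_{j=1}^N\varphi(\sqrt T\,b_j).\tag{2.6}$$

This covers the ridge, elastic net and convex bridge penalties. The choice $\varphi=\tau|\cdot|$ gives (2.1). Put $\tau_\varphi=\lim_{t\to\infty}\varphi(t)/t$, and set $\eta(\infty)=e(\infty)=0$.

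**Theorem 2.** *Assume A1–A4 with $\ell>0$. Then $W(\widehat b^{\varphi})\le e(\tau_\varphi)$ for every such $\varphi$. Hence $\max_\varphi W(\widehat b^\varphi)=e^*$, and an $\ell_1$ penalty attains the maximum.*

The guarantee $e^*$ can be reached without knowing $\theta$ or $\ell$. Hold out $\lceil\sqrt T\rceil$ observations. On the others, compute $\widehat b_{j/K}$ for $0\le j\le K^2$, where $K=\lceil\log T\rceil$. Select the nonzero portfolio with the highest hold-out Sharpe ratio, and divide it by its hold-out standard deviation.

**Corollary 1.** *Under A1–A4, the risk of this portfolio converges to one in probability, and its worst-case efficiency is at least $e^*$.*

### 2.5 Main Result III: Tuning by Risk

ALZ use the penalty itself to control risk. Call a data-dependent $\widehat\tau$ *risk-matched* if $\widehat w_{\widehat\tau}'\Sigma\widehat w_{\widehat\tau}\xrightarrow{P}1$.

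The *hold-out rule* sets aside $\lceil\sqrt T\rceil$ observations and computes the path on the others. It selects the portfolio whose hold-out risk is closest to one, resolving ties toward the smallest exposure.

For $a\in[0,1]$ define

$$Q(a)=(1+\theta-\theta a)^2+\theta,\qquad D(a)=\frac{\theta(1-a)(1-\theta a)}{Q(a)},\qquad \tau(a)=\frac{\sqrt\theta(1+\theta)(1-a)}{\ell\sqrt{Q(a)}},$$

with $\tau(a)=\infty$ when $\ell=0$. Let

$$a^*=\min\{a\in[0,1]:\ D(a)\le\rho H(\tau(a))\}.\tag{2.7}$$

**Theorem 3.** *Assume A1–A4.*

*(i) Every risk-matched $\widehat\tau$ satisfies $\operatorname{Eff}(\widehat w_{\widehat\tau})\ge a^*-o_p(1)$.*

*(ii) The hold-out rule is risk-matched, and its worst-case efficiency equals $a^*$.*

*(iii) If $\ell=0$, then $a^*=\min(1,1/\theta)$. If $\ell>0$, then $a^*<\min(1,1/\theta)$.*

ALZ's *tenfold procedure* performs risk matching in each of ten folds, averages the ten selected $\ell_1$ norms, and refits on the full sample under that constraint. We take the folds to be of equal size.

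**Theorem 4.** *In (i) and (ii), suppose that $\rho<0.9$.*

*(i) If $\theta\le1$, then along every sequence in $\mathcal M(\theta,\rho,0)$ the risk and the efficiency of the tenfold procedure converge to one in probability, however ties are resolved.*

*(ii) Let $\theta>1$ and $\varepsilon>0$, and resolve ties toward the smallest exposure. Along some sequence satisfying A1–A3 with bounded $\|w^*\|_1$, the efficiency of the tenfold procedure converges in probability to a limit below $1/\theta+\varepsilon$.*

*(iii) Let $\theta>1$, $\ell>0$ and $\varepsilon>0$. Along some sequence in $\mathcal M(\theta,\rho,\ell)$, every risk-matched $\widehat\tau$ satisfies $\operatorname{Eff}(\widehat w_{\widehat\tau})\le1/\theta+\varepsilon$ with probability tending to one.*

**Remark 3.** *The threshold has a simple source. The response $(1+\theta)/\sqrt\theta$ is unchanged when $\theta$ is replaced by $1/\theta$. If $\theta>1$, the path can meet the risk target at the optimal portfolio of a submarket whose squared Sharpe ratio is $1/\theta$. With monthly data the threshold is an annualized Sharpe ratio of $\sqrt{12}$, so part (i) covers the usual range.*

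## 3 NUMERICAL ILLUSTRATION

Table 1 evaluates the limiting formulas at $\theta=0.3$ and $\rho=0.4$, close to the values in ALZ's simulation with $T=240$. The entries are not simulation results.

**Table 1.** *Worst-case efficiencies.*

| $\ell$ | Plug-in | Best fixed penalty, $e^*$ | Hold-out rule, $a^*$ |
|---|---|---|---|
| 0.1 | 0.51 | 0.79 | 0.79 |
| 0.2 | 0.51 | 0.64 | 0.64 |
| 0.4 | 0.51 | 0.51 | 0.41 |

At the two smaller exposures, tuning by risk gives almost the best guarantee available from a fixed penalty. This is in line with ALZ's Figure 4. At the largest exposure its guarantee falls below that of the plug-in portfolio.

## 4 CONCLUSION

For normal returns with bounded variances and $N/T\to\rho<1$, the worst-case efficiency of MAXSER is an explicit function of a few scalars, and correlations cannot lower it. Tuning by risk guarantees full efficiency exactly when the exposure is $o(\sqrt T)$ and $\theta\le1$. Non-normal returns, the case $N>T$, and the minimax value over all rules are not settled here.

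## Appendix A Proof of Proposition 1

*Step 1: a scalar inequality.* For $t\ge0$ let $\psi(z)=P(Z>z)-tE(Z-z)_+$. We claim that

$$\psi(z_1)+\psi(z_2)\le H(t)\qquad\text{whenever } z_1+z_2\ge2t.\tag{A.1}$$

First take $z_1=t+v$ and $z_2=t-v$ with $v\ge0$. Let $S$ be $v+Z$ soft-thresholded at $t$, and put $f(v)=ES^2$. Gaussian integration by parts gives

$$\psi(t+v)+\psi(t-v)=E(SZ-t|S|)=E\,S(S-v)=f(v)-vf'(v)/2.$$

We have $f'(0)=0$, and $f''(v)=2P(|v+Z|>t)$ is nondecreasing for $v\ge0$. The right-hand side therefore has derivative $(f'-vf'')/2\le0$. So it is at most $f(0)=H(t)=2\psi(t)$.

In general, suppose that $z_1\ge z_2$. By Mills' inequality, $\psi$ decreases on $[t,\infty)$. If $z_2\ge t$, then (A.1) follows at once. Otherwise $z_1\ge2t-z_2>t$, so $\psi(z_1)\le\psi(2t-z_2)$ and the first case applies.

*Step 2: one column at a time.* Suppose that $A$ has full column rank, with columns $a_j$. The first-order conditions give $\widehat x'(y-\widehat x)=\tau\|\widehat\beta\|_1$. Hence

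$$\widehat x'(\widehat x-x)=\sum_j\big(\widehat\beta_j\,a_j'g-\tau|\widehat\beta_j|\big).\tag{A.2}$$

Fix $j$, and put $v_j=a_j/|a_j|$ and $t=\tau/|a_j|\ge\tau$. Write $g=Zv_j+g^\perp$ and condition on $g^\perp$. Following the LASSO along a line in this way is familiar from selective inference (Lee et al. (2016)).

Let $p(Z)$ be the residual of the LASSO *without* column $j$, and let $h(Z)=v_j'p(Z)$. This residual is the projection of $y$ on the convex set $\{p:|a_i'p|\le\tau\text{ for all }i\ne j\}$. Thus $h$ is 1-Lipschitz, and

$$(Z-Z')(h(Z)-h(Z'))\ge|p(Z)-p(Z')|^2\ge\delta^2(Z-Z')^2,$$

where $\delta>0$ is the distance from $v_j$ to the span of the other columns. So there are unique $L$ and $U$ with $h(L)=-t$ and $h(U)=t$, and they satisfy $U-L\ge2t$.

For $Z\in[L,U]$, the reduced solution with $\widehat\beta_j=0$ satisfies the first-order conditions of the full problem. For $Z>U$, take the solution at $U$ and add $(Z-U)/|a_j|$ to its $j$th coefficient. The residual is unchanged, so the conditions still hold. The case $Z<L$ is symmetric. Therefore

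$$|a_j|\widehat\beta_j=(Z-U)_+-(L-Z)_+.$$

The conditional expectation of the $j$th term of (A.2) is then $\psi(U)+\psi(-L)\le H(t)\le H(\tau)$. Summing over $j$ proves (2.2).

For general $A$ and $\tau>0$, stack $\sqrt{1-\varepsilon^2}A$ on $\varepsilon I$, pad $x$ with zeros, and let $\varepsilon\to0$. For each $y$ the coefficients stay bounded, and their limit points solve the limiting problem, whose fitted vector is unique. Since $|\widehat x|\le|y|$, dominated convergence applies. For $\tau=0$, the left side of (2.2) is the rank of $A$.

*Step 3: the risk.* If $x=A\beta$, then $E\,x'(x-\widehat x)=E\,\beta'A'(y-\widehat x)\le\tau B$. Adding this to (2.2) gives (2.3).

For sharpness take $A=\operatorname{diag}(\sqrt{\tau/B},1,\dots,1)$ and $\beta=(B,0,\dots,0)'$. In the first coordinate, the mean and the threshold both equal $t=\sqrt{\tau B}$. Its risk is at least $t^2-2tEZ_+\ge t^2-t$. Each other coordinate has risk $H(\tau)$. ∎

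## Appendix B The Solution Path

Fix a sequence of markets satisfying A1–A4. Positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one.

Put $\nu=\Sigma^{-1/2}\mu$. For a vector $b$ write

$$x=\Sigma^{1/2}b,\quad m(b)=\mu'b,\quad q(b)=b'\Sigma b,\quad s(b)=\sqrt{(1-m(b))^2+q(b)},\quad\|b\|^2=E(b'r)^2.$$

With $b^*=w^*/r_c$ and $s_*^2=1/(1+\theta)$, we have $s(b)^2=s_*^2+\|b-b^*\|^2$. In particular, $s$ is strongly convex in $\|\cdot\|$ on bounded sets.

Write $R=\mathbf 1\mu'+G\Sigma^{1/2}$, with $G$ a standard Gaussian matrix. By rotation invariance, the singular values of $(\mathbf 1,G)$ can be coupled to within a factor $1+o_p(1)$ of those of a $T\times(N+1)$ Gaussian matrix. The extreme ones are $\sqrt T(1\pm\sqrt\rho+o_p(1))$; see Davidson and Szarek (2001). Hence, w.h.p.,

$$c\,E(\alpha-b'r)^2\le|\alpha\mathbf 1-Rb|^2/T\le C\,E(\alpha-b'r)^2\qquad\text{for all }\alpha,b.\tag{B.1}$$

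We use the convex Gaussian min-max theorem (Thrampoulidis et al. (2015), Theorem 3), which extends an inequality of Gordon. For compact sets $S_1,S_2$, a continuous function $\Psi$, and independent standard Gaussian $G,g,h$, let

$$M_1=\min_{x\in S_1}\max_{y\in S_2}\{y'Gx+\Psi(x,y)\},\qquad M_2=\min_{x\in S_1}\max_{y\in S_2}\{|x|h'y+|y|g'x+\Psi(x,y)\}.$$

Then $P(M_1<t)\le2P(M_2\le t)$. If the sets are convex and $\Psi$ is convex-concave, then also $P(M_1>t)\le2P(M_2\ge t)$.

**Lemma 1.** *Let $\Omega=\Omega_T$ be finite, nonnegative and convex, with $\Omega(0)=0$. Let $g\sim N(0,I_N)$, and let $\widehat b$ and $\widetilde b$ minimize, respectively,*

$$J(b)=|\mathbf 1-Rb|/\sqrt T+\Omega(b),\qquad\widetilde J(b)=s(b)-g'x/\sqrt T+\Omega(b).$$

*Then $\min J-E\min J\xrightarrow{P}0$. If $\mathcal S_T$ are deterministic sets and $\widetilde b\in\mathcal S_T$ w.h.p., then the $\|\cdot\|$-distance from $\widehat b$ to $\mathcal S_T$ is $o_p(1)$.*

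*Proof.* Both objectives equal one at zero. By (B.1) and $|g|/\sqrt T\xrightarrow{P}\sqrt\rho$, both are at least $c\,s(b)$ w.h.p. So both minimizers exist and lie in $\mathcal B=\{s(b)\le C\}$ w.h.p.

Write $|\mathbf 1-Rb|$ as a maximum over the unit ball. The corresponding objective in $M_2$ is

$$T^{-1/2}\Big(\big|(1-m(b))\mathbf 1+|x|h\big|-g'x\Big)_++\Omega(b).$$

This equals $\widetilde J(b)+o_p(1)$ uniformly on $\mathcal B$. The minimum of $\widetilde J$ over $\mathcal B$ is $C/\sqrt T$-Lipschitz in $g$, so it equals $j_T+o_p(1)$ for a deterministic $j_T$. The two comparison inequalities give $\min J=j_T+o_p(1)$. Since $0\le\min J\le1$, the first claim follows.

Let $\mathcal D$ be the set of points of $\mathcal B$ at distance at least $\varepsilon$ from $\mathcal S_T$. Strong convexity gives $\min_{\mathcal D}\widetilde J\ge j_T+c\varepsilon^2$ w.h.p. The first comparison inequality then gives $\min_{\mathcal D}J\ge j_T+c\varepsilon^2/2$ w.h.p. Hence $\widehat b\notin\mathcal D$ w.h.p. ∎

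Put $\widetilde X=\Sigma^{1/2}\widetilde b/s(\widetilde b)$ and $\widetilde u=(1-m(\widetilde b))/s(\widetilde b)$. These definitions and the first-order conditions give, for some $z\in\partial\Omega(\widetilde b)$,

$$\widetilde u^2+|\widetilde X|^2=1,\qquad\widetilde u+\nu'\widetilde X=\frac1{s(\widetilde b)},\qquad\widetilde X=\widetilde u\nu+\frac g{\sqrt T}-\Sigma^{-1/2}z.\tag{B.2}$$

Now take $\Omega=\tau\|\cdot\|_1/\sqrt T$. Let $X(u)$ be the LASSO fitted vector for response $u\nu+g/\sqrt T$, design $\Sigma^{1/2}$ and penalty $\tau/\sqrt T$. The last equation of (B.2) says that $\widetilde X=X(\widetilde u)$. Define

$$F(u)=E|X(u)|^2,\qquad\gamma(u)=E\,\nu'X(u).$$

The norm $|X(u)|$ is the distance from the response to the symmetric convex set $\{p:\|\Sigma^{1/2}p\|_\infty\le\tau/\sqrt T\}$. Hence $F$ is even and convex, $F'=2\gamma$, and $F(u)\le\theta u^2+N/T$. The fitted vector is 1-Lipschitz in the response, so $0\le\gamma(u)\le\theta u$ for $u\ge0$.

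It follows that $u^2+F(u)=1$ has a unique positive root $u_\tau\in[c,1]$. Evaluating $\gamma$ at this root, put

$$s_\tau=\frac1{u_\tau+\gamma},\qquad \eta_\tau=\frac\gamma{u_\tau}\in[0,\theta],\qquad m_\tau=\frac{\eta_\tau}{1+\eta_\tau},\qquad q_\tau=s_\tau^2(1-u_\tau^2).$$

Note that $c\le s_\tau\le C$ and $s_\tau^2=(1-m_\tau)^2+q_\tau$. Moreover,

$$q_\tau-m_\tau(1-m_\tau)=s_\tau^2\big(F(u_\tau)-u_\tau\gamma\big).\tag{B.3}$$

**Lemma 2.** *We have*

$$\sup_{\tau\ge0}\Big(|m(\widehat b_\tau)-m_\tau|+|q(\widehat b_\tau)-q_\tau|\Big)\xrightarrow{P}0.$$

*With $\ell_T=\|w^*\|_1/\sqrt T$, every $\tau\ge0$ satisfies*

$$1-u_\tau^2(1+\eta_\tau)=F(u_\tau)-u_\tau\gamma\le\frac NTH(\tau),\qquad u_\tau(\theta-\eta_\tau)\le\tau\ell_T\sqrt\theta.\tag{B.4}$$

*Proof.* The first inequality in (B.4) is (2.2) after rescaling by $\sqrt T$. For the second, let $p$ be the LASSO residual. Then

$$\theta u-\gamma(u)=E\,\nu'p=E\,(\Sigma^{-1}\mu)'\Sigma^{1/2}p\le\tau\ell_T\sqrt\theta.$$

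Next fix any deterministic sequence $\tau=\tau_T$. The map $X$ is $T^{-1/2}$-Lipschitz in $g$ and $\sqrt\theta$-Lipschitz in $u$. Gaussian concentration shows that $|X(u)|^2-F(u)$ and $\nu'X(u)-\gamma(u)$ are $o_p(1)$ uniformly on $[-1,1]$.

The second equation of (B.2) forces $\widetilde u>0$ w.h.p., and the first then gives $\widetilde u-u_\tau\xrightarrow{P}0$. Thus $(m(\widetilde b),q(\widetilde b))=(m_\tau,q_\tau)+o_p(1)$. Lemma 1 transfers this to $\widehat b_\tau$.

It remains to prove uniformity in $\tau$. Let $V(\tau)$ be the minimum value in (2.1). It is continuous and nondecreasing, takes values in $[0,1]$, and has $V(\infty)=1$. Under (B.1), the function $|\mathbf 1-Rb|/\sqrt T$ is strongly convex on $\mathcal B$. Evaluating the objective for $\tau$ at $\widehat b_{\tau'}$ therefore gives

$$c\|\widehat b_{\tau'}-\widehat b_\tau\|^2\le V(\tau')-V(\tau)\qquad\text{for all }\tau\le\tau'.\tag{B.5}$$

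Divide $[0,\infty]$ into at most $1+1/\varepsilon$ intervals, on each of which $EV$ increases by at most $\varepsilon$. Lemma 1 at the endpoints and monotonicity yield

$$\sup_\tau|V(\tau)-EV(\tau)|\xrightarrow{P}0.\tag{B.6}$$

By (B.5), the pair $(m(\widehat b_\tau),q(\widehat b_\tau))$ varies by at most $C\sqrt\varepsilon$ on each interval, w.h.p. The same is eventually true of $(m_\tau,q_\tau)$, because convergence holds along every deterministic sequence. Convergence at the endpoints completes the proof. ∎

**Lemma 3.** *Let $\widehat\sigma(b)$ be the sample standard deviation of $b'r$ in an independent sample of size at least $\sqrt T$. Then $\sup_\tau|\widehat\sigma(\widehat b_\tau)-q(\widehat b_\tau)^{1/2}|\xrightarrow{P}0$, and every minimizer of $|\widehat\sigma(\widehat w_\tau)-1|$ is risk-matched.*

*Proof.* Condition on the training data. By (B.5), the path is covered by $CT^2$ balls of radius $1/T$. Chi-square tail bounds and a union bound control their centers. Since $\sup_b\widehat\sigma(b)/\|b\|=O_p(\sqrt N)$, the remainder is negligible.

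At $\tau=0$ we have $F(u)=\theta u^2+N/T$, so

$$r_c^2q_0\to\frac{\theta+\rho}{\theta(1-\rho)}>1.$$

For large $\tau$ the portfolio is zero. By continuity, the validated risk equals one somewhere on the path w.h.p. ∎

## Appendix C Proofs of Theorems 1 and 2 and Corollary 1

### C.1 The Guarantee

Suppose that $\eta(\tau)>0$, and let $\tau_T\to\tau$. Let $(u,\bar\eta)$ be any limit point of $(u_{\tau_T},\eta_{\tau_T})$. By (B.4),

$$u^2\ge\frac{1-d}{1+\bar\eta},\qquad\theta-\bar\eta\le\tau\ell\sqrt{\frac{\theta(1+\bar\eta)}{1-d}}.$$

Comparison with (2.4) gives $\bar\eta\ge\eta>0$. The limiting mean is therefore positive, and so is the limiting variance, because $m(b)^2\le\theta q(b)$. The limiting squared Sharpe ratio is

$$\frac{\bar\eta^2u^2}{1-u^2}\ge\frac{(1-d)\bar\eta^2}{\bar\eta+d}\ge\frac{(1-d)\eta^2}{\eta+d}.$$

Lemma 2 now gives

$$\operatorname{Eff}(\widehat b_{\tau_T})\ge e(\tau)-o_p(1).\tag{C.1}$$

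### C.2 The Least Favorable Market

For $\eta\in[0,\theta]$, let $\mathcal W(\eta)$ be the following market of independent assets, with standard deviations $\sigma_j$.

- Asset 1 has variance one and mean $\sqrt\eta$.
- Asset 2 has Sharpe ratio $\sqrt{\theta-\eta}$ and $\sigma_2=\sqrt{\theta-\eta}/(\ell\sqrt{\theta T})$.
- The other assets are standard normal.

If $\eta=\theta$, asset 2 is standard normal too. This is the only case needed when $\ell=0$. In every case $\mathcal W(\eta)$ belongs to $\mathcal M(\theta,\rho,\ell)$.

Consider (2.6) in this market, with $\tau=\tau_\varphi$ and $\eta=\eta(\tau)$. Equation (B.2) becomes

$$\widetilde X_j=\widetilde u\nu_j+\frac{g_j}{\sqrt T}-\frac{\zeta_j}{\sigma_j\sqrt T},\qquad\zeta_j\in\partial\varphi(\sqrt T\,\widetilde b_j).$$

Here $|\zeta_j|\le\tau$ and $\zeta_j\widetilde X_j\ge0$.

Suppose that $\eta<\theta$. If $|\widetilde X_2|\ge\varepsilon$, then $\sqrt T|\widetilde b_2|\to\infty$, and so $|\zeta_2|\to\tau$. Consequently

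$$|\widetilde X_2|\le\frac{\big(|\widetilde u|(\theta-\eta)-\tau\ell\sqrt\theta\big)_+}{\sqrt{\theta-\eta}}+o_p(1).\tag{C.2}$$

*The case $\tau<\infty$.* We have $\widetilde X_1=\widetilde u\sqrt\eta+o_p(1)$ and

$$\sum_{j\ge3}\widetilde X_j^2\ge\frac1T\sum_{j\ge3}(|g_j|-\tau)_+^2\xrightarrow{P}d.$$

Since $\widetilde u^2+|\widetilde X|^2=1$, it follows that $\widetilde u^2\le(1-d)/(1+\eta)+o_p(1)$. By (C.2) and the definition of $\eta$, we get $\nu_2\widetilde X_2\xrightarrow{P}0$. The Sharpe ratio of $\widetilde b$ is therefore

$$\frac{\widetilde u\,\eta}{\sqrt{1-\widetilde u^2}}+o_p(1)\le\sqrt\theta\,e(\tau)+o_p(1).$$

*The case $\tau=\infty$.* Now $\eta=0$, and (C.2) gives $\nu'\widetilde X\xrightarrow{P}0$. If $j\ge3$ and $|g_j|\ge\varphi'(1+)+1$, then either $\sqrt T|\widetilde b_j|\ge1$ or $\sqrt T|\widetilde X_j|\ge1$. A positive fraction of the coordinates qualify, and $s(\widetilde b)\le C$ w.h.p. So $|\widetilde X|$ is bounded away from zero w.h.p., and the Sharpe ratio tends to zero.

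In both cases $\widetilde b$ lies w.h.p. in $\{b:q(b)\ge c,\ \operatorname{Eff}(b)\le e(\tau)+\varepsilon\}$. Lemma 1 gives

$$\operatorname{Eff}(\widehat b^\varphi)\le e(\tau_\varphi)+o_p(1).$$

Together with (C.1), this proves Theorem 1 and the inequality in Theorem 2. When $\ell>0$, the function $e$ is continuous, positive at zero, and zero for large $\tau$. Its maximum is thus attained at a point where $\eta>0$, which completes Theorem 2. ∎

### C.3 Proof of Corollary 1

There are $O(\log^2T)$ candidate portfolios, and their Sharpe ratios are at most $\sqrt\theta$ in absolute value. By normal and chi-square tail bounds, all hold-out Sharpe ratios have error $o_p(1)$ simultaneously, and all hold-out risks have relative error $o_p(1)$. Every fixed $\tau$ is a limit of grid points, so (C.1) gives the result. ∎

## Appendix D Proof of Theorem 3

Write $q^*=\theta/(1+\theta)^2=r_c^{-2}$. A vector $b$ with variance $q^*$ and efficiency $a$ has mean $a\theta/(1+\theta)$.

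*Part (i).* By Lemma 2, it suffices to consider a deterministic subsequence along which $q_{\tau_T}\to q^*$ and $m_{\tau_T}\to a\theta/(1+\theta)$, and to show that $a\ge a^*$. Here $a\in[0,1]$ and $s_{\tau_T}^2\to Q(a)/(1+\theta)^2$.

By (B.3), the first inequality in (B.4) gives $D(a)\le\rho\liminf H(\tau_T)$. Multiplying the second by $s_\tau$ gives

$$\theta-(1+\theta)m_\tau\le\tau\ell_T\sqrt\theta\,s_\tau.$$

If $a<1$, this shows that $\liminf\tau_T\ge\tau(a)$. Hence $D(a)\le\rho H(\tau(a))$, and so $a\ge a^*$.

*Part (iii).* Put $\bar a=\min(1,1/\theta)$. The function $D$ is positive on $[0,\bar a)$ and vanishes at $\bar a$. If $\ell=0$, this gives $a^*=\bar a$. If $\ell>0$, the inequality in (2.7) is strict at $\bar a$, so $a^*<\bar a$.

*Part (ii).* Lemma 3 shows that the rule is risk-matched, so its worst-case efficiency is at least $a^*$. If $\ell=0$ and $\theta\le1$, nothing more is needed. If $\ell=0$ and $\theta>1$, the example in Appendix E.2 gives the reverse bound.

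Let $\ell>0$. Consider any market of independent assets in which all but finitely many are standard normal. Let the others have Sharpe ratios $\nu_j\ge0$, and put $t_j=\tau/(\sigma_j\sqrt T)$. Coordinatewise soft-thresholding gives, uniformly in $\tau\ge0$ and $u\in[0,1]$,

$$F(u)=\rho H(\tau)+\sum_j(u\nu_j-t_j)_+^2+o(1),\qquad\gamma(u)=\sum_j\nu_j(u\nu_j-t_j)_++o(1).\tag{D.1}$$

With $v=1-a\theta/(1+\theta)$, we have $D(a)=1-v/(v^2+q^*)$. On $[0,\bar a]$ we have $v\ge\sqrt{q^*}$, so $D$ decreases there. The function $\tau(a)$ decreases strictly. Thus every $a\in(a^*,\bar a)$ satisfies $0<D(a)<\rho H(\tau(a))$.

Fix such an $a$, and put $\tau_0=\tau(a)$ and $d_0=\rho H(\tau_0)$. Take the market $\mathcal W(\eta)$ with $1/(1+\eta)=v$. The definition of $\tau(a)$ is equivalent to

$$(\theta-\eta)\sqrt{\frac{1-D(a)}{1+\eta}}=\tau_0\ell\sqrt\theta.$$

We have $d_0>D(a)$. Also, $(1-\rho H(\tau))/\tau^2$ decreases, because its numerator is positive and concave. Therefore

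$$(\theta-\eta)\sqrt{\frac{1-\rho H(\tau)}{1+\eta}}\le\tau\ell\sqrt\theta\qquad\text{for all }\tau\ge\tau_0.$$

For bounded $\tau$, (D.1) gives $u_\tau^2\le(1-\rho H(\tau))/(1+\eta)+o(1)$. Hence asset 2 contributes $o(1)$ to (D.1) at $u_\tau$ whenever $\tau\ge\tau_0$. This also holds if $\tau\to\infty$, since then $t_2\to\infty$. It follows that

$$\sup_{\tau\ge\tau_0}m_\tau\le\frac{a\theta}{1+\theta}+o(1),\qquad q_{\tau_0}\to\frac v{1-d_0}-v^2>q^*.$$

By Lemmas 2 and 3, the validated risk at $\tau_0$ exceeds one w.h.p. The match with the smallest exposure therefore occurs at some $\widehat\tau\ge\tau_0$, and its efficiency is at most $a+o_p(1)$. Letting $a\downarrow a^*$ finishes the proof. ∎

## Appendix E Proof of Theorem 4

### E.1 Part (i)

Each training sample has size $n=0.9T$ and satisfies A1–A4 with ratio $\rho/0.9<1$ and $\ell=0$. For training sample $i$, let $R_i$ be the return matrix, $\mathcal L_i(b)=|\mathbf 1-R_ib|^2/n$, and $V_i(\tau)$ the minimum in (2.1). Let $\widehat r_cb_i$ be the selected portfolio, $\tau_i$ its penalty, and $L_i=\|b_i\|_1$.

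Lemma 3 and Theorem 3(i), (iii) give $\|b_i-b^*\|\xrightarrow{P}0$. By (B.1) and the law of large numbers, $\mathcal L_i(b_i)\xrightarrow{P}s_*^2$. The first-order conditions and $E[(1-b^{*\prime}r)\,b^{*\prime}r]=0$ give

$$\frac{\tau_iL_i}{\sqrt n}=\frac{(\mathbf 1-R_ib_i)'R_ib_i}{n\sqrt{\mathcal L_i(b_i)}}\xrightarrow{P}0.$$

Hence $V_i(\tau_i)\xrightarrow{P}s_*$. The ten functions $V_j$ have the same mean, so (B.6) yields $V_j(\tau_i)\xrightarrow{P}s_*$ for all $i$ and $j$. Consequently

$$\min_{\|b\|_1\le L_i}\sqrt{\mathcal L_j(b)}\ge V_j(\tau_i)-\tau_iL_i/\sqrt n=s_*-o_p(1).$$

The full-sample loss $\mathcal L$ is the average of the $\mathcal L_j$. Its minimum over the $\ell_1$ ball of radius $\max_iL_i$ is thus at least $s_*^2-o_p(1)$.

Let $k$ index the smallest $L_i$, and let $\bar b$ be the refit at the average radius. Since $b_k$ is feasible for the refit,

$$\mathcal L(\bar b)\le\mathcal L(b_k)=s_*^2+o_p(1).$$

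Both vectors therefore minimize $\mathcal L$ over the largest ball up to $o_p(1)$. By (B.1), $\mathcal L$ is strongly convex, so $\|\bar b-b_k\|\xrightarrow{P}0$. Hence $\|\widehat r_c\bar b-w^*\|\xrightarrow{P}0$. ∎

### E.2 Part (ii)

Fix $\eta\in(1/\theta,1)$. Take independent assets. Asset 1 has variance one and mean $\sqrt\eta$. Asset 2 has Sharpe ratio $\sqrt{\theta-\eta}$ and a small fixed standard deviation $\sigma_2$. The others are standard normal. Then $\|w^*\|_1$ is bounded.

Choose $\bar L$ with $1/r_c<\bar L<\sqrt\eta/(1+\eta)$. For $b=(L,0,\dots,0)'$ with $0\le L\le\bar L$, the moments $E[r_j(1-b'r)]$ are as follows:

- for $j=1$, at least $\sqrt\eta-\bar L(1+\eta)>0$;
- for $j=2$, at most $\sigma_2\sqrt\theta$ in absolute value;
- for $j\ge3$, zero.

Their sample versions converge uniformly in $j$ and $L$. If $\sigma_2$ is small, the first-order conditions show that w.h.p. this $b$ is the solution at radius $L$ for every $L\le\bar L$. This holds in each training sample and in the full sample.

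In each fold, the validated risk thus first equals one at $L=1/r_c+o_p(1)$. The final portfolio holds only asset 1 and has efficiency $\sqrt{\eta/\theta}$. This tends to $1/\theta$ as $\eta\downarrow1/\theta$. The same argument applies to the hold-out rule for every $\rho<1$. ∎

### E.3 Part (iii)

Fix $\eta\in(1/\theta,1)$, a number $0<\delta<\min\{\ell^2\theta,\ \rho H(1),\ \theta-1\}$, and a large integer $k$. Take independent assets, all standard normal except for $k+2$ of them, labeled $0,\dots,k+1$. These have

$$\sigma_j=T^{-j/(2k+2)},\qquad\nu_0^2=\eta,\qquad\nu_1^2=\dots=\nu_k^2=\frac{\theta-\eta-\delta}k,\qquad\nu_{k+1}^2=\delta.$$

Then $\|w^*\|_1/\sqrt T\to\sqrt{\delta/\theta}<\ell$.

Let $f(z)=z/(1+z)^2$. We have $f(\theta)=q^*$, and $f>q^*$ on $(1/\theta,\theta)$. By (B.3) and (D.1),

$$q_\tau=f(\eta_\tau)+s_\tau^2\Big[\rho H(\tau)-\sum_jt_j(u_\tau\nu_j-t_j)_+\Big]+o(1).$$

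The $j$th term of the sum is at most $\nu_j^2/4$, and it vanishes if $t_j\to0$ or $t_j\to\infty$. Given any sequence $\tau_T$, pass to a subsequence along which every $t_j$ converges in $[0,\infty]$. At most one of these limits is finite and positive. Since $t_{k+1}=\tau_T$, a further subsequence falls into one of three cases.

1. *$\tau_T\le1$.* The limit points of $\eta_{\tau_T}$ lie in $[\theta-\delta,\theta]$, and the bracket is at least $\rho H(1)-\delta/4-o(1)$. Hence $\liminf q_{\tau_T}>q^*$.

2. *$\tau_T\ge1$ and $t_0\to0$.* The last asset contributes nothing, because $\delta<1$. The limit points of $\eta_{\tau_T}$ lie in $[\eta,\theta-\delta]$. Hence
$$\liminf q_{\tau_T}\ge\min\{f(\eta),f(\theta-\delta)\}-C\theta/k,$$
where $C$ depends only on $\theta$ and $\rho$. This exceeds $q^*$ when $k$ is large.

3. *$t_0$ stays away from zero.* Then $t_j\to\infty$ for all $j\ge1$, and $\limsup\eta_{\tau_T}\le\eta$.

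Only the third case is compatible with $q_{\tau_T}\to q^*$. By Lemma 2, every risk-matched choice has efficiency at most

$$\frac{(1+\theta)\eta}{\theta(1+\eta)}+o_p(1).$$

This bound tends to $1/\theta$ as $\eta\downarrow1/\theta$. ∎
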